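# One Random Number Is Enough: Polynomial-Time Orbit Recovery over $SO(3)$ and Semisimple Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orbit recovery over $SO(3)$ asks for a function on the sphere, band-limited to degree $N$, given noisy copies of it under unknown rotations. Liu and Moitra solved this problem with $(N/\delta)^{O(\log N)}\mathrm{poly}(\sigma,1/\epsilon)$ samples and time. They assume that each of the $(N+1)^2$ coefficients has received its own Gaussian perturbation of size $\delta$.

We show that a single scalar perturbation suffices, and that the cost is then polynomial. We give an explicit function $h_N$ such that, for every $f_0$ in the unit ball, the segment $f_0+th_N$, $|t|\le 1$, has only $O(1)$ exceptional points. Every signal on the segment at distance $\delta$ from them can be recovered with $\mathrm{poly}(N,1/\delta,\sigma,1/\epsilon)$ samples and time. In particular, a constant number of random bits is enough to smooth the problem. The same holds, with a random direction in place of $h_N$, for every representation of any fixed compact connected semisimple group.

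Our algorithm marches through unitary matrices instead of signal coefficients, so its errors add rather than multiply. The main step in the analysis turns a bound on most singular values of a matrix polynomial into complete non-degeneracy, at the price of doubling the degree.

## 1 Introduction

An instance of *orbit recovery* consists of

1. a compact group $G$ acting orthogonally on $V=\mathbb R^n$, and
2. a hidden vector $x\in V$.

We see samples $y_i=g_ix+\sigma\xi_i$, where neither the group elements $g_i$ nor the standard Gaussian vectors $\xi_i$ are revealed. We must output a point near the orbit $Gx$. The central non-abelian example is $SO(3)$ acting on functions on the sphere of degree at most $N$. It models the averaging step of cryo-electron tomography, where one has many noisy three-dimensional images of a molecule in unknown orientations. For cyclic groups and $SO(2)$ the problem is called multireference alignment, and efficient algorithms appear in [PWB+19, BBM+18].

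Some signals are intrinsically hard (Section 8.1), so an efficient algorithm has to exclude something. Liu and Moitra [LM21] use smoothed analysis: an adversary chooses the signal, and then all of its coefficients are perturbed independently. They obtain a quasi-polynomial algorithm, and they ask about polynomial bounds and about more general groups. We pursue a stronger question: *how little perturbation is needed to make orbit recovery polynomial?*

### 1.1 Earlier Work on the Method of Moments

Invariant polynomials of $x$ can be estimated without knowing the $g_i$. Bandeira et al. [BBK+18] showed that, as $\sigma\to\infty$, the sample complexity is governed by the degree of the invariants needed to identify the orbit. Their bounds do not track the dependence on $n$.

Much is now known about identifying generic orbits. Kakarala [Kak12] and Edidin and Satriano [ES23] recover functions on compact groups from cubic invariants when the Fourier coefficient matrices are invertible. Bendory, Edidin, Katz and Kreymer [BEKK25] show that cubic invariants determine a generic signal on three spherical shells. Later work treats non-uniform rotations [BEK+26] and cryo-electron microscopy [BBE+26]. A bound polynomial in $N$ also requires control of the conditioning. For a single sphere, the best published guarantee of that kind known to us is the one in [LM21].

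Their proof uses many independent perturbations to bound the smallest singular value of each linear system in frequency marching. It then loses a polynomial factor in each of $O(\log N)$ rounds. Smoothing with less randomness has been studied for condition numbers of matrices [SS20, CDDR26], but we know of no such result for orbit recovery.

### 1.2 Our Techniques

The idea is easiest to see for $SO(2)$. Add the same number $t$ to the first $N$ Fourier coefficients of a signal. The adversary can arrange that some coefficient vanishes at each of $N$ different values of $t$. However, one percent of the coefficients can be small only near a bounded number of values of $t$. Everywhere else, each frequency up to $N/2$ is the difference of two frequencies whose coefficients are large. A quadratic expression can therefore stand in for any missing coefficient.

For a non-abelian group, the role of a large coefficient is played by a *frame*. This is an equivariant matrix-valued polynomial, of bounded degree and moderate norm, whose value at $x$ is the identity. Qualitative versions of this notion are familiar in invariant theory [Dom08, BD25]. The argument has three steps.

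1. **Most of a frame survives along a line.** Frames at a point $z$ give a monic matrix polynomial on each line $x_0+tz$. As in [LM21], we use a determinant to control most singular values. A covering argument in the style of Cartan's lemma confines the failures to the neighborhoods of $O(1)$ points.
2. **Squaring repairs the rest.** At this point Liu and Moitra use fresh randomness, and we have none. Instead we approximate the Dirichlet kernel of the group and square it. The result is close to a Fejér kernel, all of whose low Fourier coefficients are invertible. This parallels the additive-combinatorial fact that a very dense set has a full difference set.
3. **Frames can be found stably.** We march through tensor products, as in [Kak12, ES23]. After each product we reduce the degree by regularized least squares. The matrices being approximated are unitary, so the error grows only linearly with the number of steps.

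### 1.3 Our Results

**Theorem 1.1 (informal).** *There is an explicit unit-norm function $h_N$ with the following property. For every $f_0$ of degree at most $N$ and norm at most one, there is a set $E$ of $O(1)$ real numbers such that $f_0+th_N$ can be recovered with $\mathrm{poly}(N,1/\delta,\sigma,1/\epsilon)$ samples and time whenever $|t|\le1$ and $\operatorname{dist}(t,E)\ge\delta$.*

The full statement is Theorem 2.1. It involves no randomness in the signal, and the adversary may choose $f_0$ after seeing $h_N$. It implies a polynomial bound when $t$ is drawn from a fixed list of $O(1)$ small numbers. By conditioning, it also implies one in the Gaussian model of [LM21] (Corollary 2.2).

**Theorem 1.2 (informal).** *Fix a compact connected semisimple Lie group. In every representation, of any dimension $n$, the same conclusion holds for $99\%$ of directions, with cost $\mathrm{poly}(n,1/\delta,\sigma,1/\epsilon)$.*

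The full statement is Theorem 7.1. It covers real-valued signals and spheres of any fixed dimension at least two. It also covers harmonics of a single degree, where frequency marching has nowhere to start.

Our exponents are large and we have not optimized them. We use invariants of bounded degree greater than three, so we do not obtain a $\sigma^6$ dependence on the noise.

### 1.4 Paper Organization

Section 2 states the main theorem, and Section 3 introduces frames. Section 4 gives the algorithm and reduces the theorem to three lemmas, which are proved in Sections 5 and 6. Section 7 treats semisimple groups, and Section 8 discusses limitations.

## 2 Preliminaries

Throughout, $G$ is a fixed compact connected Lie group with Haar probability measure $dg$. A representation is specified by the matrices of a basis of the Lie algebra. We count arithmetic operations on real numbers and treat eigendecomposition as a polynomial-time primitive. Invariant subspaces and intertwiners can then be computed in polynomial time by linear algebra.

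The letters $C,c$ denote positive constants that may change from line to line. They depend only on the group and on other data declared fixed.

### 2.1 Problem Formulation

We observe $y_i=g_ix+\sigma\xi_i$ with independent $\xi_i\sim N(0,I_n)$ and known $\sigma\ge1$. The $g_i$ may be Haar distributed, as in [LM21], but we only require them to be independent of the noise. Error is measured by
$$\operatorname{dist}_G(x,x')=\min_{g\in G}\|gx-x'\|.$$
Liu and Moitra use the square of this quantity, which makes no difference to our bounds.

Let $V_N$ be the space of functions $f:S^2\to\mathbb C$ spanned by the spherical harmonics $Y_{lm}$ with $l\le N$. It carries the $L^2$ norm and the action $(gf)(u)=f(g^{-1}u)$. We regard it as a real space of dimension $2(N+1)^2$.

### 2.2 The Main Theorem

Let $F_N$ be the polynomial of degree $N$ given by the normalized Fejér kernel,
$$F_N(\cos\theta)=\left(\frac{\sin((N+1)\theta/2)}{(N+1)\sin(\theta/2)}\right)^2 .$$
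For $u=(u_1,u_2,u_3)\in S^2$, put
$$h_N(u)=a_N\big(F_N(u_1)+iF_N(u_2)\big),$$
where $a_N>0$ is chosen so that $\|h_N\|=1$. Thus $h_N\in V_N$ consists of two narrow bumps. Since $0\le F_N\le1$ on $[-1,1]$, we have $a_N\ge1/6$.

**Theorem 2.1.** *There are an absolute constant $C$ and an algorithm with the following property. For every $N\ge1$ and every $f_0\in V_N$ with $\|f_0\|\le1$, there is a set $E\subset\mathbb R$ with $|E|\le C$ such that the following holds.*

*Let $\delta,\epsilon,\beta\in(0,1/2]$, and let $t\in[-1,1]$ satisfy $\operatorname{dist}(t,E)\ge\delta$. Given $N,\sigma,\delta,\epsilon,\beta$ and*
$$Q=\left\lceil\left(\frac{N\sigma}{\delta\epsilon\beta}\right)^{C}\right\rceil$$
*observations of $f=f_0+th_N$, the algorithm runs in time $\mathrm{poly}(Q)$. With probability at least $1-\beta$ over the observations, it outputs $\tilde f\in V_N$ with $\operatorname{dist}_{SO(3)}(f,\tilde f)\le\epsilon$.*

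**Corollary 2.2.** *Let $\|f_0\|\le1$. In each of the following models, $f$ can be recovered to error $\epsilon$ with probability $1-\beta$, using $(N\sigma/(\delta\epsilon\beta))^{O(1)}$ samples and time.*

*(a) $f=f_0+th_N$, where $t$ is uniform on $\{\delta/K,2\delta/K,\dots,\delta\}$ for a suitable $K=O(1/\beta)$.*

*(b) $f=f_0+\delta\xi$, where $\xi$ is a standard Gaussian vector in $V_N$.*

Model (b) is that of [LM21]. At their success probability of $0.9$, model (a) uses $O(1)$ random bits.

## 3 Invariant Polynomials and Frames

Polynomials on the real space $V$ may have complex coefficients. Write a vector- or matrix-valued polynomial as $\Phi(y)=\sum_j\Phi_j(y^{\otimes j})$, with $\Phi_j$ linear on symmetric tensors, and set
$$\|\Phi\|^2=\sum_j\|\Phi_j\|_{\mathrm{HS}}^2.$$
Matrix values carry the Frobenius norm here.

This norm is unchanged by the substitution $y\mapsto gy$. In bounded degree, $\|\Phi(y)\|\le C\|\Phi\|$ whenever $\|y\|\le2$. A tensor product, matrix product or inner product of $\Phi$ and $\Phi'$ has norm at most $C\|\Phi\|\|\Phi'\|$. These bounds follow from Cauchy–Schwarz and the fact that symmetrization is a contraction. Their constants do not depend on any dimension.

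### 3.1 Estimating Invariant Polynomials

Let $\widehat E$ be a linear functional on polynomials of degree at most $D$ that is real on real polynomials. We call it *$\gamma$-accurate* if
$$|\widehat E[P]-P(x)|\le\gamma\|P\|\quad\text{for every invariant }P\text{ of degree at most }D.$$
We apply $\widehat E$ to vectors and matrices entrywise. The bound is uniform in $P$, so $P$ may be chosen after seeing the data. The next lemma is a form of the standard moment estimator [BBK+18].

**Lemma 3.1.** *Fix $D$ and let $\|x\|\le2$. From $Q\ge C(\sigma^2n)^D/(\beta\gamma^2)$ observations, one can compute in time $\mathrm{poly}(Q)$ a functional that is $\gamma$-accurate with probability $1-\beta$.*

*Proof.* Condition on the $g_i$. Define the real tensor $H_j(y)=\mathbb E_{\xi'}(y+\sqrt{-1}\,\sigma\xi')^{\otimes j}$, with $\xi'$ standard Gaussian. All positive tensor powers of $\xi_i+\sqrt{-1}\,\xi'$ have mean zero, so $\mathbb EH_j(y_i)=(g_ix)^{\otimes j}$. Also $\mathbb E\|H_j(y_i)\|^2\le C(\sigma^2n)^j$.

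Let $T_j$ be the average of the $H_j(y_i)$. By independence and Markov's inequality, $\sum_{j\le D}\|T_j-\mathbb ET_j\|^2\le\gamma^2$ with probability $1-\beta$. Put $\widehat E[P]=\sum_jP_j(T_j)$. For invariant $P$ we have $\sum_jP_j(\mathbb ET_j)=P(x)$, and Cauchy–Schwarz finishes the proof. ∎

For subproblems of constant size we use the same tool as [LM21, Appendix A].

**Fact 3.2.** *Fix an orthogonal representation of a compact group $H$ and a ball in it. There are real invariant polynomials $p_1,\dots,p_k$ and a constant $C$ such that, on this ball,*
$$\operatorname{dist}_H(y,y')\le C\max_i|p_i(y)-p_i(y')|^{1/C}.$$

Indeed, the real invariant ring has finitely many generators $p_i$, and they separate orbits. Apply the Łojasiewicz inequality [BCR98] to $\sum_i(p_i(y)-p_i(y'))^2$, whose zeros are exactly the pairs in a common orbit.

### 3.2 Frames

Fix a real orthogonal representation $\omega$ of $G$. The *level* of an irreducible unitary representation $\tau$ is the least $j\ge0$ for which $\tau$ occurs in $\omega^{\otimes j}$. Let $\Lambda_L$ be the set of irreducibles of level at most $L$, and write
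$$d_\tau=\dim\tau,\qquad \rho_L=\bigoplus_{\tau\in\Lambda_L}\tau,\qquad m_L=\sum_{\tau\in\Lambda_L}d_\tau^2,\qquad |g|=\|\omega(g)-I\|_{\mathrm{op}}.$$
For $SO(3)$ we take $\omega$ to be the standard representation. Level is then spherical harmonic degree, and $\rho_N$ is the action on the coefficient vector $(f_{lm})$.

By Peter–Weyl, $m_L$ is the dimension of the space of functions on $G$ that are polynomials of degree at most $L$ in the entries of $\omega(g)$. This is a Hilbert function, so it is eventually a polynomial in $L$. Hence there is a constant $\Delta\ge1$ such that
$$m_L\le CL^C,\qquad m_{2L}\le\Delta m_L\qquad(L\ge1).\tag{1}$$

**Definition 3.3.** A *covariant of type $\rho$* is a matrix-valued polynomial with $\Psi(gy)=\rho(g)\Psi(y)$. A vector $x$ is *$(L,D,\kappa)$-framed* if each $\tau\in\Lambda_L$ has a covariant $\Psi_\tau$ of type $\tau$ with
$$\deg\Psi_\tau\le D,\qquad\|\Psi_\tau\|\le\kappa,\qquad\Psi_\tau(x)=I.$$

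Multiplying a covariant on the right by a constant matrix gives another covariant.

**Lemma 3.4.** *Fix $k$ and $D$. If $x$ is $(L,D,\kappa)$-framed, then it is $(kL,kD,C\kappa^k)$-framed.*

*Proof.* Each $\tau\in\Lambda_{kL}$ has an isometric intertwiner $J$ into some $\tau_1\otimes\dots\otimes\tau_k$ with all $\tau_i\in\Lambda_L$. Use $J^*(\Psi_{\tau_1}\otimes\dots\otimes\Psi_{\tau_k})J$. ∎

**Lemma 3.5.** *Let $P$ be a polynomial of degree at most $D$. Put $b(g)=P(gx)$ and $\hat b(\tau)=\int b(g)\tau(g)^*\,dg$.*

*(a) If $\sigma_{\min}(\hat b(\tau))\ge s>0$ for all $\tau\in\Lambda_L$, then $x$ is $(L,D,\sqrt{m_L}\,\|P\|/s)$-framed.*

*(b) Suppose $b\ge0$ is nonzero and at least $7/8$ of its integral comes from $|g|\le1/(4L)$. Then the hypothesis of (a) holds with $s=\frac12\int b$.*

*Proof.* The polynomial $y\mapsto\int P(gy)\tau(g)^*dg$ is a covariant of type $\tau$. Its norm is at most $\sqrt{d_\tau}\|P\|$ and its value at $x$ is $\hat b(\tau)$. Multiplying on the right by $\hat b(\tau)^{-1}$ proves (a).

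For (b), telescoping in $\omega^{\otimes j}$ gives $\|\tau(g)-I\|_{\mathrm{op}}\le L|g|$. Therefore $\|\hat b(\tau)-(\int b)I\|_{\mathrm{op}}\le(\frac14+\frac28)\int b$. ∎

## 4 Algorithm

### 4.1 Algorithm Overview

The algorithm looks for a covariant $\Psi$ of type $\rho$ with $\Psi(x)\approx\rho(g_0)$ for some unknown $g_0\in G$. Such a covariant lets us read off any other. If $\Phi$ is a one-column covariant of the same type, then $\Psi^*\Phi$ is invariant. In bounded degree this gives
$$\big\|\widehat E[\Psi^*\Phi]-\Phi(g_0^{-1}x)\big\|\le C\|\Phi\|\Big(\|\Psi(x)-\rho(g_0)\|_{\mathrm{op}}+\gamma\|\Psi\|\Big).\tag{2}$$

We find $\Psi$ at level one by a search in constant dimension, and then raise the level by tensor products. Products increase the degree. After each one, we therefore find a low-degree covariant with nearly the same value at $x$. We can do this without knowing $x$ because the squared distance between two covariants is invariant.

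### 4.2 Formal Algorithm Description

Let $r=\dim\rho_1$. Take $p_1,\dots,p_k$ from Fact 3.2 for the action of $G$ on $r\times r$ complex matrices by left multiplication through $\rho_1$. Use a ball containing all matrices of operator norm at most $2$.

Every member of $\Lambda_{j+1}$ occurs in $\rho_1\otimes\rho_j$. Hence there is an isometric intertwiner $J_j$ from $\rho_{j+1}$ into $\rho_1\otimes\rho_j$.

> **Algorithm 1: Frame Marching**
>
> **Input:** $L$, $D$, $\gamma$ and a functional $\widehat E$.
>
> 1. On the space of one-column covariants of type $\rho_1$ and degree at most $D$, diagonalize the Hermitian form $\widehat E[\Phi^*\Phi']$. Let $\Phi_1,\dots,\Phi_r$ be its top orthonormal eigenvectors, with eigenvalues $\lambda_1,\dots,\lambda_r$. Let $\Psi_0$ have columns $\Phi_i/\sqrt{\lambda_i}$.
> 2. Find $O$ in a $\gamma$-net of $U(r)$ minimizing $\max_i|\widehat E[p_i(\Psi_0O)]-p_i(I)|$. Set $\Psi_1=\Psi_0O$.
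> 3. For $j=1,\dots,L-1$, put $\Theta=J_j^*(\Psi_1\otimes\Psi_j)J_j$. Among square covariants $\Psi$ of type $\rho_{j+1}$ and degree at most $D$, let $\Psi_{j+1}$ minimize
> $$\widehat E\big[\,y\mapsto\|\Psi(y)-\Theta(y)\|_F^2\,\big]+\sqrt\gamma\,\|\Psi\|^2.\tag{3}$$
>
> **Output:** $\Psi_L$.

> **Algorithm 2: Reconstruction over $SO(3)$**
>
> 1. Compute $\widehat E$ by Lemma 3.1, with $\gamma=(\epsilon\delta/N)^{C}$.
> 2. Run Frame Marching with $L=N$ and a sufficiently large constant $D$.
>
> **Output:** the function with coefficient vector $\widehat E[\Psi_N^*\Phi]$, where $\Phi(f)=(f_{lm})$.

### 4.3 Analysis of Algorithm 2

The analysis rests on three lemmas. The first says that the algorithm only needs frames to exist.

**Lemma 4.1.** *Fix $D$. Suppose that $\|x\|\le2$ and that $x$ is $(L,D,\kappa)$-framed, with $L,\kappa\ge1$. Let $0<\epsilon\le1/2$, and let $\widehat E$ be $\gamma$-accurate up to a sufficiently large constant degree, with $\gamma\le(\epsilon/(\kappa L))^C$. Then Frame Marching runs in time $\mathrm{poly}(n,1/\gamma)$, and for some $g_0\in G$,*
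$$\|\Psi_L\|\le C\kappa\sqrt{m_L},\qquad\|\Psi_L(x)-\rho_L(g_0)\|_{\mathrm{op}}\le\epsilon.$$

The second is the main technical result. It transfers frames from one vector to every line in that direction.

**Lemma 4.2.** *Fix $D\ge1$. Let $z$ be a $(2L,D,\kappa)$-framed unit vector, with $L,\kappa\ge1$. For every $x_0$ with $\|x_0\|\le1$ there is a set $E\subset\mathbb R$ with $|E|\le32D\Delta^2$ and the following property. If $0<\delta\le1/2$, $|t|\le1$ and $\operatorname{dist}(t,E)\ge\delta$, then $x_0+tz$ is $(L,2D,(\kappa L/\delta)^C)$-framed.*

The third supplies the direction.

**Lemma 4.3.** *The function $h_N$ is $(2\ell,C,CN^C)$-framed for some positive integer $\ell$ with $cN\le\ell\le N$.*

*Proof of Theorem 2.1.* Apply Lemma 4.2 to $z=h_N$, using Lemma 4.3. This gives a set $E$ of bounded size. For $t$ as in the theorem, $f$ is $(\ell,C,(N/\delta)^C)$-framed. Since $N/\ell$ is bounded, Lemma 3.4 shows that $f$ is $(N,D,(N/\delta)^C)$-framed for an absolute constant $D$.

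The covariant $\Phi(f)=(f_{lm})$ has norm $O(N)$. Apply Lemma 4.1 with accuracy $c\epsilon/N$. If the exponent in $\gamma=(\epsilon\delta/N)^C$ is large enough, (2) shows that the output is within $\epsilon$ of $g_0^{-1}f$. Lemma 3.1 gives the sample bound and the success probability. ∎

*Proof of Corollary 2.2.* Let $C_0$ bound $|E|$. It suffices to obtain failure probability $3\beta$ and then rescale $\beta$.

For (a), take $K=\lceil C_0/\beta\rceil$. Each point of $E$ is at distance less than $\delta/(2K)$ from at most one grid point. So with probability $1-\beta$, Theorem 2.1 applies with $\delta/(2K)$ in place of $\delta$.

For (b), put $R=1+\sqrt{n/\beta}$ and write $\xi=\xi^\perp+\xi_0h_N$ with $\xi^\perp\perp h_N$. Then $f/R=x_0+th_N$, where $x_0=(f_0+\delta\xi^\perp)/R$ and $t=\delta\xi_0/R$ are independent. With probability $1-\beta$ we have $\|\xi\|\le R-1$, and hence $\|x_0\|\le1$ and $|t|\le1$.

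The density of $t$ is at most $R/\delta$. So for each $x_0$ in the unit ball, $\operatorname{dist}(t,E)<\beta\delta/(2C_0R)$ has probability at most $\beta$. Divide the observations by $R$, add noise to restore the level $\sigma$, and apply Theorem 2.1 with accuracy $\epsilon/R$. ∎

**Remark.** For a signal on $T$ shells that rotate together, it is enough to perturb one shell. Frames for that shell are frames for the whole signal, and (2) reads off every shell with the same $g_0$. The cost is polynomial in $T$.

## 5 Analysis of Frame Marching

We prove Lemma 4.1. Put $K=\kappa\sqrt{m_L}$. Taking direct sums of frames and multiplying on the right gives the following property.

$(\ast)$ *For $j\le L$, every matrix $A$ with $\dim\rho_j$ rows is the value at $x$ of a covariant of type $\rho_j$, degree at most $D$ and norm at most $K\|A\|_{\mathrm{op}}$.*

By (1), we may assume that $\gamma$ is smaller than any required fixed power of $1/(2K)$.

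### 5.1 The First Level

**Claim 5.1.** *We have $\|\Psi_1\|\le CK$, and $\|\Psi_1(x)-\rho_1(g_0)\|_{\mathrm{op}}\le C(K^C\gamma)^{1/C}$ for some $g_0\in G$.*

*Proof.* Let $B$ be evaluation at $x$ on the space in Step 1. By $(\ast)$, $B^*B$ has $r$ eigenvalues that are at least $K^{-2}$. The form in Step 1 differs from $B^*B$ by at most $C\gamma$ in operator norm. Thus $\lambda_i\ge K^{-2}/2$ and $\|\Psi_0\|\le CK$.

By construction $\widehat E[\Psi_0^*\Psi_0]=I$. Hence $\|\Psi_0(x)^*\Psi_0(x)-I\|\le CK^2\gamma$, and $\Psi_0(x)$ is within $CK^2\gamma$ of a unitary matrix. Some $O$ in the net therefore satisfies $\|\Psi_0(x)O-I\|\le CK^2\gamma$.

Each $p_i(\Psi_0O)$ is an invariant of bounded degree and norm at most $CK^C$. So the minimizer in Step 2 satisfies $\max_i|p_i(\Psi_1(x))-p_i(I)|\le CK^C\gamma$. The orbit of $I$ is $\rho_1(G)$, and Fact 3.2 gives the claim. ∎

### 5.2 Reducing the Degree

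**Claim 5.2.** *Suppose that $\|\Theta\|\le CK^2$ and $\|\Theta(x)\|_{\mathrm{op}}\le2$ in Step 3. Then (3) is a strictly convex quadratic, and its minimizer satisfies*
$$\|\Psi\|\le4K,\qquad\|\Psi(x)-\Theta(x)\|_F\le3K\gamma^{1/4}.$$

*Proof.* Write $\mu=\sqrt\gamma$. The polynomial inside $\widehat E$ is invariant. So the first term of (3) differs from $\|\Psi(x)-\Theta(x)\|_F^2$ by at most
$$C\gamma(\|\Psi\|^2+K^4)\le\tfrac\mu2\|\Psi\|^2+\mu K^2.$$
In the same way, the quadratic part of (3) is at least $\frac\mu2\|\Psi\|^2$, which gives strict convexity.

By $(\ast)$, some covariant of norm at most $2K$ agrees with $\Theta$ at $x$. Its objective value is at most $7\mu K^2$. The minimizer therefore satisfies
$$\|\Psi(x)-\Theta(x)\|_F^2+\tfrac\mu2\|\Psi\|^2\le8\mu K^2,$$
and both bounds follow. ∎

### 5.3 Completing the Analysis

*Proof of Lemma 4.1.* Let $e_j=\|\Psi_j(x)-\rho_j(g_0)\|_{\mathrm{op}}$ and $e=\epsilon/(4L)$. By the choice of $\gamma$, both $e_1$ and $3K\gamma^{1/4}$ are at most $e$. Note that $(1+e)^{2L}\le1+\epsilon$. We show by induction that
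$$1+e_j\le(1+e)^{2j},\qquad\|\Psi_j\|\le\max(\|\Psi_1\|,4K).$$

Assume this for some $j<L$. Then $\|\Theta\|\le CK^2$, with a constant independent of $j$. Since $J_j$ is an isometric intertwiner and the representations are unitary,
$$\|\Theta(x)-\rho_{j+1}(g_0)\|_{\mathrm{op}}\le(1+e_1)(1+e_j)-1\le\epsilon.$$
Claim 5.2 applies. It gives $\|\Psi_{j+1}\|\le4K$ and
$$1+e_{j+1}\le(1+e)(1+e_j)+e\le(1+e)^2(1+e_j).$$
This completes the induction and shows $e_L\le\epsilon$.

The net has $\gamma^{-O(1)}$ points. All other steps are linear algebra in dimension $\mathrm{poly}(n,m_L)$. ∎

## 6 Frames along a Line

### 6.1 Bounding Most Singular Values

**Lemma 6.1.** *Let $A(t)$ be an $m\times m$ matrix polynomial of degree $D\ge1$ with leading coefficient $I$. Suppose that $A$ and $A'$ have operator norm at most $B\ge1$ on the complex disc $|t|\le2$. Let $0<\eta<1$.*

*There is a set $E\subset\mathbb R$ with $|E|\le2D/\eta$ and the following property. If $t\in[-1,1]$, $0<\delta\le1$ and $\operatorname{dist}(t,E)\ge\delta$, then at most $\eta m$ singular values of $A(t)$ are less than or equal to*
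$$s=\left(\frac{(\delta/6)^D}{4B}\right)^{2/\eta}.$$

*Proof.* The polynomial $\det A$ is monic and has $Dm$ roots, counted with multiplicity. For $w\in\mathbb C$, let $r(w)$ be the radius of the smallest closed disc centered at $w$ that contains at least $\eta m/2$ roots.

Go through the roots in order of increasing $r$. Select a root if its disc is disjoint from the discs of all roots selected before it. At most $2D/\eta$ roots are selected. Let $E$ be the set of their real parts.

Every root $a$ is within $2r(a)$ of a selected root. For real $t$, the disc of $t$ contains a root $a$, and $r(a)\le2r(t)$. Hence $\operatorname{dist}(t,E)\le5r(t)$. So if $\operatorname{dist}(t,E)\ge\delta$, fewer than $\eta m/2$ roots lie within $\delta/6$ of $t$.

By Jensen's formula, the geometric mean of $|\det A|$ on the circle $|w-t|=s$ is
$$\prod_a\max(|t-a|,s)\ \ge\ s^{\eta m/2}(\delta/6)^{Dm}.$$
Suppose that more than $\eta m$ singular values of $A(t)$ are at most $s$. On this circle, more than $\eta m$ singular values are then at most $s+Bs\le2Bs$, and the others are at most $B$. Thus $|\det A|\le(2B)^ms^{\eta m}$ on the circle. Comparing the two bounds gives
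$$(\delta/6)^D\le2Bs^{\eta/2}=\tfrac12(\delta/6)^D,$$
a contradiction. ∎

### 6.2 From Partial Frames to Frames

**Lemma 6.2.** *Fix $D$, and put $\eta=1/(16\Delta^2)$ and $m=m_{2L}$. Suppose that each $\tau\in\Lambda_{2L}$ has a covariant $\Phi_\tau$ of type $\tau$, degree at most $D$ and norm at most $\kappa'$, whose value at $x$ is an orthogonal projection $\Pi_\tau$. Suppose also that*
$$\sum_{\tau\in\Lambda_{2L}}d_\tau(d_\tau-\operatorname{rank}\Pi_\tau)\le\eta m.$$
*Then $x$ is $(L,2D,Cm^2\kappa'^2)$-framed.*

*Proof.* Let $\chi_\tau$ be the character of $\tau$. With sums over $\Lambda_{2L}$, define
$$k(g)=\sum d_\tau\chi_\tau(g),\qquad P=\sum d_\tau\operatorname{tr}\Phi_\tau,\qquad k'(g)=P(gx)=\sum d_\tau\operatorname{tr}(\tau(g)\Pi_\tau).$$
Then $\|P\|\le m\kappa'$. Schur orthogonality gives
$$\|k\|_2^2=m,\qquad\|k'\|_2^2\le m,\qquad\|k-k'\|_2^2=\sum d_\tau\|I-\Pi_\tau\|_F^2\le\eta m.$$
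By Cauchy–Schwarz and (1),
$$\big\||k|^2-|k'|^2\big\|_1\le2\sqrt\eta\,m\le m_L/2.\tag{4}$$

Let $\tau\in\Lambda_L$. Since $|k|^2$ is a class function, its Fourier coefficient at $\tau$ is $c_\tau I$, where
$$d_\tau c_\tau=\int k\,\overline{k\chi_\tau}\,dg=\sum_{\lambda,\mu\in\Lambda_{2L}}d_\lambda d_\mu\operatorname{mult}(\mu,\lambda\otimes\tau).$$
All terms are nonnegative. If $\lambda\in\Lambda_L$, then every constituent of $\lambda\otimes\tau$ lies in $\Lambda_{2L}$, so the terms with this $\lambda$ sum to $d_\lambda^2d_\tau$. Hence $c_\tau\ge m_L$.

By (4), the Fourier coefficient of $|k'|^2$ at $\tau$ has smallest singular value at least $m_L/2$. Apply Lemma 3.5(a) to the polynomial $|P|^2$. ∎

*Proof of Lemma 4.2.* For $\tau\in\Lambda_{2L}$, split the frame at $z$ into homogeneous parts, $\Psi_\tau=\sum_{j\le D}\Psi_{\tau,j}$. Each part is a covariant. Define
$$\Psi_\tau^t=\sum_{j\le D}t^{D-j}\Psi_{\tau,j},\qquad A_\tau(t)=\Psi_\tau^t(x_0+tz).$$
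The matrix polynomial $A_\tau$ has degree $D$, and its coefficients have norm at most $C\kappa$. Its leading coefficient is $\sum_j\Psi_{\tau,j}(z)=I$, whatever $x_0$ may be.

Let $A$ be block diagonal with $d_\tau$ copies of each $A_\tau$, so that $A$ has size $m_{2L}$. Apply Lemma 6.1 with $B=C\kappa$ and $\eta=1/(16\Delta^2)$. It gives a set $E$ of size at most $32D\Delta^2$ and a threshold $s\ge(\delta/\kappa)^C$.

Fix $t$ as in the statement. Let $\Pi_\tau$ project onto the left singular vectors of $A_\tau(t)$ with singular value greater than $s$. Then $\Pi_\tau=A_\tau(t)B_\tau$ for a matrix with $\|B_\tau\|_{\mathrm{op}}\le1/s$. The covariants $\Phi_\tau=\Psi_\tau^tB_\tau$ have norm at most $\kappa/s$, and they satisfy the hypotheses of Lemma 6.2 at $x_0+tz$. That lemma and (1) finish the proof. ∎

### 6.3 The Explicit Direction

*Proof of Lemma 4.3.* Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$. Point evaluation on $V_N$ has norm $O(N)$, by the addition theorem for spherical harmonics. So the quartic
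$$P(f)=a_N^{-4}(\operatorname{Re}f(e_1))^2(\operatorname{Im}f(e_2))^2$$
has norm $O(N^4)$. On the orbit of $h_N$ it equals
$$b(g)=F_N(\langle ge_1,e_1\rangle)^2\,F_N(\langle ge_2,e_2\rangle)^2.$$

For a unit vector $e$, the formula for $F_N$ gives
$$F_N(\langle ge,e\rangle)\le\min\big(1,\ 4(N\|ge-e\|)^{-2}\big).$$
It also gives $F_N(\langle ge,e\rangle)\ge4/\pi^2$ when $\|ge-e\|\le1/N$. Since $e_3=e_1\times e_2$, we have $|g|\le C\max_{i=1,2}\|ge_i-e_i\|$. Hence $b(g)\le C(N|g|)^{-4}$ everywhere, and $b(g)\ge c$ for $|g|\le1/N$.

For $r\le2$, the set $\{|g|\le r\}$ has measure $\Theta(r^3)$. Therefore
$$\int b\ge cN^{-3},\qquad\int_{|g|>R/N}b\le\frac{C}{RN^3}.$$
Fix $R\ge1$ so that the second integral is at most $1/8$ of the first. If $N\ge8R$, Lemma 3.5 applies at level $2\ell$ with $\ell=\lfloor N/(8R)\rfloor$.

For each of the finitely many $N<8R$, the function $b$ attains its maximum only at the identity. Some power of $b$ therefore has $7/8$ of its mass in $|g|\le1/8$. Apply Lemma 3.5 to the same power of $P$, with $\ell=1$. ∎

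## 7 Semisimple Groups

Lemmas 4.1 and 4.2 hold for every compact connected Lie group. To extend the main theorem, we need a good direction in an arbitrary representation. We also need to handle the part of the group that this direction does not resolve.

**Theorem 7.1.** *Let $G$ be a compact connected semisimple Lie group. There are a constant $C=C(G)$ and an algorithm such that, for every orthogonal representation $V=\mathbb R^n$, a uniformly random unit vector $z$ has the following property with probability at least $0.99$.*

*For every $x_0$ with $\|x_0\|\le1$ there is a set $E\subset\mathbb R$ with $|E|\le C$ such that, whenever $\delta,\epsilon,\beta\in(0,1/2]$, $|t|\le1$ and $\operatorname{dist}(t,E)\ge\delta$, the algorithm recovers the orbit of $x_0+tz$ to error $\epsilon$ with probability $1-\beta$. It uses $(n\sigma/(\delta\epsilon\beta))^C$ samples and time.*

Corollary 2.2 extends to $V$ with the same proof, using any one good $z$.

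Passing to the universal cover, we may assume $G=G_1\times\dots\times G_k$, with each $G_i$ simple and simply connected. An irreducible constituent of $V\otimes\mathbb C$ has a highest weight $(\lambda_1,\dots,\lambda_k)$. Let $L_i$ be the largest norm $|\lambda_i|$ that occurs. The root strings through a highest weight $\lambda$ show that its representation has dimension at least $c|\lambda|$. Hence $L_i\le Cn$.

When discussing the $i$th factor, we take $\omega$ to be the adjoint action on its Lie algebra. The following two lemmas are proved in the appendices.

**Lemma 7.2.** *Fix a compact Lie group $H$ and a finite list $\mathcal T$ of its irreducible representations. There are constants $j_0,C$ such that the following holds for every $V=\mathbb R^n$ whose complex constituents lie in $\mathcal T$. Let $\|x\|\le2$ and $0<\epsilon\le1/2$. Given the tensors*
$$M_j(x)=\int_H(hx)^{\otimes j}\,dh,\qquad j\le j_0,$$
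*to error $\epsilon^C$, one can find $\tilde x$ with $\operatorname{dist}_H(x,\tilde x)\le\epsilon$ in time $\mathrm{poly}(n,1/\epsilon)$.*

**Lemma 7.3.** *For each $G_i$ there are $C,\nu>0$ such that the irreducible character of highest weight $\lambda$ satisfies $|\chi_\lambda(g)|/d_\lambda\le C(|\lambda||g|)^{-\nu}$ whenever $|\lambda||g|>0$.*

### 7.1 A Random Direction Is Framed

**Lemma 7.4.** *There is a constant $L_0$ such that the following holds with probability at least $0.99$. For each $i$ with $L_i\ge L_0$, the vector $z$ is $(2\ell_i,C,n^C)$-framed for the $i$th factor, where $\ell_i$ is a positive integer with $cL_i\le\ell_i\le L_i$.*

*Proof.* Write $z=\xi/\|\xi\|$ with $\xi$ standard Gaussian. With probability $0.995$ we have $\|\xi\|^2\le200n$.

Fix $i$. Let $W$ be a constituent attaining $L_i$, let $m=\dim W$, and let $\Pi$ be the orthogonal projection onto $W$. Put $\varphi=\chi_W/m$. Fix an integer $q\ge2\dim G$ with $2q\nu\ge\dim G+1$. Write
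$$\langle g\xi,\Pi\xi\rangle/m=\varphi(g)+e(g).$$

For each $g$, $e(g)$ is a centered Gaussian quadratic form whose matrix has Frobenius norm $m^{-1/2}$. Gaussian hypercontractivity gives $\mathbb E|e(g)|^{2q}\le Cm^{-q}$. Integrating over $G$ and applying Markov's inequality, we get $\|e\|_{2q}\le Cm^{-1/2}$ with probability $1-1/(200k)$.

All weights of $W$ have norm at most $Cm$. So $|\varphi|\ge1/2$ on a ball of radius $c/m$, and
$$\|\varphi\|_{2q}\ge cm^{-\dim G/(2q)}\ge cm^{-1/4}.$$
Since $m\ge cL_0$, a large enough $L_0$ ensures $\|e\|_{2q}\le\|\varphi\|_{2q}/10$.

The function $\varphi$ is a product of normalized characters $\varphi_j$ of the factors, and $|g|$ depends only on the $i$th coordinate. Let $p=\dim G_i$. As above, $\int|\varphi_i|^{2q}\ge cL_i^{-p}$. The set $\{|g|\le r\}$ has measure at most $Cr^p$. So for $R\ge1$, Lemma 7.3 gives
$$\int_{|g|>R/L_i}|\varphi_i|^{2q}\le CL_i^{-p}/R.$$
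Fix $R$, independently of $L_0$, so that $\|\varphi\,1_{|g|>R/L_i}\|_{2q}\le\|\varphi\|_{2q}/10$. The fraction of the mass of $|\varphi+e|^{2q}$ in $|g|>R/L_i$ is then at most $(2/9)^{2q}<1/8$.

Finally, $P(y)=|\langle y,\Pi z\rangle|^{2q}$ has bounded norm, and
$$P(gz)=(m/\|\xi\|^2)^{2q}\,|\varphi(g)+e(g)|^{2q}.$$
The integral of this function is at least $n^{-C}$. Take $L_0\ge8R$ and apply Lemma 3.5 at level $2\ell_i$, with $\ell_i=\lfloor L_i/(8R)\rfloor$. A union bound over $i$ completes the proof. ∎

### 7.2 Proof of Theorem 7.1

Call $i$ *large* if $L_i\ge L_0$, and *small* otherwise. Define the normal subgroup
$$H=\prod_{i\text{ small}}G_i\times\prod_{i\text{ large}}Z(G_i).$$
There are finitely many possibilities for $H$. For each, the $H$-constituents of $V$ lie in a finite list independent of $V$. So Lemma 7.2 applies with constants depending only on $G$.

We first note that an irreducible representation of $G_i/Z(G_i)$ with highest weight $\mu$ has level at most $C|\mu|$. The dominant weights in the root lattice form a finitely generated monoid. Pairing with a strictly dominant vector shows that $\mu$ is a sum of at most $C|\mu|$ generators. Each generator has finite level, because $\omega$ is a faithful real representation of $G_i/Z(G_i)$. The representation of highest weight $\mu+\mu'$ occurs in the tensor product of those of highest weights $\mu$ and $\mu'$. The bound follows.

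Since $H$ is normal, $M_j$ is a $G$-covariant with values in the $H$-fixed tensors, and $\|M_j\|\le n^{j/2}$. Each irreducible constituent of its type is a product $\bigotimes_{i\text{ large}}\tau_i$. Here $\tau_i$ is trivial on the center and has highest weight of norm at most $jL_i$. So for $j\le j_0$, the level of $\tau_i$ is at most $L_i'=\lceil Cj_0L_i\rceil$.

Take $z$ as in Lemma 7.4. Apply Lemma 4.2 to each large factor, and let $E$ be the union of the exceptional sets. By Lemma 3.4, $x=x_0+tz$ is $(L_i',C,(n/\delta)^C)$-framed for each large $i$.

Run Frame Marching for each large factor. Only the $i$th coordinate of the group element in the $i$th run matters, so a single $g_0\in G$ serves for all runs. The diagonal blocks of the outputs are covariants whose values at $x$ approximate the matrices $\tau_i(g_0)$. Their tensor products and direct sums give a square covariant of the same type as $M_j$. It has norm at most $(n/\delta)^C$, and its value at $x$ approximates the action of $g_0$. If no factor is large, this covariant is simply the identity.

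By Lemma 4.1 and (2), a functional of accuracy $\gamma=(\epsilon\delta/n)^{C}$ now yields $M_j(g_0^{-1}x)$ for all $j\le j_0$, to the precision that Lemma 7.2 requires. That lemma returns a point within $\epsilon$ of $Hg_0^{-1}x\subset Gx$. Lemma 3.1 bounds the number of samples. ∎

## 8 Further Discussion

### 8.1 Why Exceptional Points and Semisimplicity Are Needed

The familiar obstruction from multireference alignment [BNR20] shows that $E$ cannot always be empty. For $N\ge2$, consider $f^\pm=(Y_{11}\pm Y_{NN})/\sqrt2$. These lie in different orbits, because $Y_{11}$ has trivial stabilizer.

Restrict an invariant polynomial to the functions $vY_{11}+wY_{NN}$. It is unchanged by $(v,w)\mapsto(e^{i\theta}v,e^{iN\theta}w)$. If its degree is at most $N$, it therefore depends only on $|v|$ and $|w|$. By the moment-matching lower bound of [BBK+18], distinguishing $f^+$ from $f^-$ under Haar rotations takes $\Omega_N(\sigma^{2N+2})$ samples. So no fixed polynomial bound covers all signals.

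A compact connected Lie group that is not semisimple maps onto the circle, and so acts on $\mathbb C^2$ with weights $1$ and $N$. The same obstruction then affects almost every pair $(v,\pm w)$, while $n=4$. Thus polynomial smoothed recovery in *all* representations requires semisimplicity.

### 8.2 What Remains Open

Liu and Moitra also obtain a quasi-polynomial algorithm for decomposing the third-moment tensor. Our method does not improve that result, because both squaring and degree reduction use higher invariants. We do not know the smallest exponent of $\sigma$ attainable with a one-dimensional perturbation. We also do not know whether such a perturbation suffices when the observations are tomographic projections.

## Appendix A: Omitted Proof of Lemma 7.2

Let $\gamma$ be the error in the given tensors, and put $r=\sum_{\tau\in\mathcal T}d_\tau^2$. A cyclic representation contains each $\tau$ at most $d_\tau$ times. So the matrix $M_2(x)$ has rank at most $r$.

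Project the estimate of $M_2(x)$ onto the real symmetric $H$-invariant matrices. This does not increase its error. Let $V'$ be the span of its eigenvectors with eigenvalue greater than $\gamma$. Then $V'$ is $H$-invariant and has dimension at most $r$.

Let $\Pi$ project onto $V'^\perp$, and put $x'=x-\Pi x$. The matrix $\Pi M_2(x)\Pi$ has rank at most $r$ and operator norm at most $2\gamma$. Hence
$$\|x-x'\|^2=\operatorname{tr}(\Pi M_2(x)\Pi)\le2r\gamma.$$
The given tensors are therefore within $C\sqrt\gamma$ of the tensors $M_j(x')$.

Up to equivariant isometry, there are finitely many possibilities for $V'$. Choose $j_0\ge2$ to bound the degrees of the polynomials in Fact 3.2 for all of them. Each such polynomial is a fixed linear function of the moment tensors.

Search a $\sqrt\gamma$-net of the ball of radius $2$ in $V'$ for the point $\tilde x$ whose moments best match the data. Then $\|M_j(\tilde x)-M_j(x')\|\le C\sqrt\gamma$ for all $j\le j_0$. Fact 3.2 gives $\operatorname{dist}_H(x,\tilde x)\le C\gamma^{1/C}$, which is at most $\epsilon$ when $\gamma$ is a large enough fixed power of $\epsilon$. The net has $\gamma^{-O(1)}$ points. ∎

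## Appendix B: Quantitative Bounds on Characters

We prove Lemma 7.3. Finer estimates for characters are studied in [ER24, LZ26], and we do not claim this crude one as new. In this appendix $G$ is simple and simply connected. We identify weights and coroots with elements of its Lie algebra through an invariant inner product.

**Claim B.1.** *There are $C,\nu_0>0$ such that, for all unit vectors $v,w$ in the Lie algebra and all $s>0$,*
$$\Pr_g\big[|\langle\operatorname{Ad}_gv,w\rangle|\le s\big]\le Cs^{\nu_0}.$$

*Proof.* The function $p(g)=\langle\operatorname{Ad}_gv,w\rangle$ is analytic. It is not identically zero, because the adjoint representation is irreducible. So at each $g$, some derivative $Y^jp(g)$ along a left-invariant vector field $Y$ is nonzero. By compactness, there are finitely many pairs $(Y,j)$ and a constant $c$ such that every $(v,w,g)$ satisfies $|Y^jp(g)|\ge c$ for one of these pairs.

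We may assume $s<c$. Fix a pair and let $S=\{g:|p(g)|\le s,\ |Y^jp(g)|\ge c\}$. This set is empty if $j=0$, so assume $j\ge1$. For a small constant $c'$, if a segment $\{g\exp(uY):0\le u\le c'\}$ meets $S$, then $|Y^jp|\ge c/2$ on the whole segment.

The van der Corput sublevel estimate [CCW99] says that, if $|p^{(j)}|\ge c/2$ on an interval, then $|p|\le s$ on a subset of length at most $Cs^{1/j}$. Averaging over the starting point $g$ shows that $S$ has measure at most $Cs^{1/j}$. Summing over the pairs proves the claim. ∎

*Proof of Lemma 7.3.* Put $S=|\lambda||g|$. We may assume $S\ge1$, and we always have $S\le2|\lambda|$. Conjugate $g$ into the maximal torus, and choose a root $\alpha$ with $|e^\alpha(g)-1|=|g|$. Let $X$ be the Hermitian operator that acts on the weight $\mu$ by $\langle\mu,\alpha^\vee\rangle$. For $u>0$, let $\theta(u)$ be the fraction of its eigenvalues in $[-u,u]$.

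Decompose the representation into $\alpha$-strings. Each string contributes to $\chi_\lambda(g)$ a geometric sum, whose absolute value is at most its length and at most $2/|g|$. Strings of length at most $u$ have total dimension at most $\theta(u)d_\lambda$. There are at most $d_\lambda/u$ longer strings. Thus
$$|\chi_\lambda(g)|/d_\lambda\le\theta(u)+\frac{2}{u|g|}.\tag{5}$$

Let $v$ be a unit highest weight vector. By Schur's lemma,
$$\theta(u)=\int\|1_{[-u,u]}(X)\,hv\|^2\,dh.$$
The spectral measure of $X$ at $hv$ has mean $\langle\operatorname{Ad}_h\lambda,\alpha^\vee\rangle$ and variance at most $C|\lambda|$. To see this, expand $h^{-1}Xh$ in a root basis, where its coefficients are bounded. The Cartan part acts on $v$ by the stated mean, and the raising operators annihilate $v$. The lowering operator of a positive root $\alpha'$ sends $v$ to an orthogonal vector of squared norm $\langle\lambda,\alpha'^\vee\rangle\le C|\lambda|$.

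Claim B.1 bounds the probability that the mean has absolute value at most $2u$. For all other $h$, apply Chebyshev's inequality. This gives
$$\theta(u)\le C(u/|\lambda|)^{\nu_0}+C|\lambda|/u^2.$$
With $u=|\lambda|S^{-1/4}$, the right side of (5) is at most $C(S^{-\nu_0/4}+S^{-1/2}+S^{-3/4})$, which proves the lemma. ∎
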